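# A Gauss–Markov theorem for panel data with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the slope in a panel regression with at most $r$ interactive effects of arbitrary strength. The regressors are fixed, and nothing is known about the errors beyond a zero mean and a covariance matrix. When the effects may depend on the errors, we obtain the exact minimax mean squared error for every $N$, $T$ and design, as the value of an optimization over weight matrices. For one regressor and a separable covariance, we evaluate this risk up to universal constants from the singular values of the regressor. In that case the order is the same for nonrandom effects, and it is attained by the root of one monotone equation. Two consequences follow for fixed $r$ and identity covariance. With more than $2r$ equal and evenly spaced adoption cohorts, the rate $\sqrt{NT}$ is attainable, although principal components weighted by the true inverse covariance can be inconsistent. Conditionally on an i.i.d. regressor, the best uniform rate is $\sqrt{\max(N,T)}$, even with strong factors and exponential tails.

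*Keywords:* Interactive effects; Optimal weight matrix; Minimax risk; Cross-sectional and serial correlation; Heavy tails; Staggered adoption

## 1. Introduction

Consider the regression

$$y_{it}=X_{it}'\beta+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T,$$

with $d$ regressors and $r$ unobserved factors. In terms of $N\times T$ matrices,

$$Y=X(\beta)+\Gamma+U,\qquad X(\beta)=\sum_{l=1}^d\beta_lX_l,\qquad \operatorname{rank}\Gamma\le r. \tag{1.1}$$

The target is $\theta=c'\beta$ for a given $c\ne0$. For a positive semidefinite $NT\times NT$ matrix $W$, write $\|A\|_W^2=\operatorname{vec}(A)'W\operatorname{vec}(A)$. Weighted principal components minimize

$$\mathcal L_W(b)=\inf_{\operatorname{rank}G\le r}\|Y-X(b)-G\|_W. \tag{1.2}$$

Bai (2009) takes $W=I$. Bai and Liao (2017) take $W=I_T\otimes\widehat\Sigma_u^{-1}$, where $\widehat\Sigma_u$ estimates the cross-sectional error covariance, and show that this is first-order optimal among cross-sectional weights. Their theory uses strong factors, exponential tails, no serial correlation, an accurate initial estimator and a high-level condition on products of errors. They leave heavy tails, weak factors and serial correlation open (Remarks 3.2 and 3.3, Section 3.4).

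The classical case for inverse covariance weighting needs none of these conditions. The theorem of Aitken (1935) holds in every sample and uses only the mean and covariance of the errors. Approximate factor models are also defined through covariances alone (Chamberlain and Rothschild, 1983). This paper asks what replaces Aitken's theorem in (1.1). If the error covariance is known, how well can the slope be estimated, and which weight should be used?

### 1.1. Overview of the results

Suppose that the regressors are nonrandom, $EU=0$ and $\operatorname{Var}(\operatorname{vec}U)\preceq\Omega$. Define

$$\kappa=\max_{W\succeq0,\ \operatorname{tr}(W\Omega)=1}\ \ \inf_{c'v=1,\ \operatorname{rank}L\le2r}\ \|X(v)-L\|_W^2 . \tag{1.3}$$

When $\Gamma$ may depend on $U$, the minimax mean squared error over all estimators is exactly $1/\kappa$ (Theorem 4.1). For $r=0$ this is the GLS variance. In general the optimal weight depends on the regressors.

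Now let $d=1$, $r\ge1$ and $\Omega=\Phi\otimes\Sigma$. Let $\sigma_1\ge\dots\ge\sigma_m>0$ be the nonzero singular values of $\Sigma^{-1/2}X\Phi^{-1/2}$, and set $\sigma_j=0$ for $j>m$. For $m>2r$, define

$$h=\Big(\sum_{j=1}^{2r}\frac1{\sigma_j}\Big)^{-1},\qquad 
\mathcal I=\min_{2r\le k\le m}\Big\{\sum_{j=2r+1}^{k}\min(\sigma_j,h)^2+h\,\sigma_{k+1}\Big\}. \tag{1.4}$$

The minimax mean squared error lies between two universal multiples of $1/\mathcal I$, whether or not $\Gamma$ is random (Theorem 4.2). This holds for all $N$, $T$, $r$ and $X$. An explicit estimator attains the bound and gives a finite-sample confidence interval of optimal order.

The formula reverses the usual ranking of designs. Take $\Omega=I$ and $r$ fixed. A regressor with i.i.d. entries, the standard example in the literature, allows only the rate $\sqrt{\max(N,T)}$. A staggered treatment with more than $2r$ equal and evenly spaced cohorts is close to low rank, yet it allows the rate $\sqrt{NT}$. For that design, (1.2) with $W=\Omega^{-1}$ can be inconsistent.

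### 1.2. Technical contributions

A covariance bound allows the operator norm of $U$ to be of order $\sqrt{NT}$, the size of a strong factor. The factors then cannot be estimated, and expansions around estimated factors are unavailable.

Our upper bound uses the signs of eigenvalues. In the singular coordinates of $X$, the symmetric part of $\Gamma$ has at most $r$ positive and $r$ negative eigenvalues. Deleting $r$ eigenvalues at each end of the residual spectrum therefore gives an error bound that does not involve $\Gamma$.

The lower bound rests on a random matrix of rank $r$ whose mean is close to the regressor, apart from its $r$ leading components, and whose covariance is small. Such a matrix can be read as an interactive effect. It can equally be read as a change of slope plus an admissible error. We construct one that matches the upper bound for every spectrum.

### 1.3. The literature

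The closest work concerns weak factors. Zhu (2019) shows that $\sqrt{NT}$ is the minimax rate at any factor strength when the errors are independent and homoskedastic and the regressor is a factor structure plus noise. Armstrong, Weidner and Zeleneev (2023) construct bias-aware intervals that are valid at any factor strength. Moon and Weidner (2015, 2018) and Chen and Freeman (2026) treat overstated or weak factors. These analyses control the operator norm of $U$, directly or through independence. To our knowledge, neither the risk under a covariance restriction alone nor formula (1.4) has appeared before.

Several ingredients have precedents:

- The rank $2r$ appears in the noncollinearity conditions of Moon and Weidner (2015).
- Higgins (2021) compresses a panel onto the column space of its regressors.
- Weights chosen for a target parameter are studied, without interactive effects, by Chaudhuri (2026) and the work he surveys.
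- The link between minimax risk and optimal recovery is developed for convex parameter sets by Donoho (1994). The set of low-rank matrices is not convex.
- Criterion (1.3) is a matrix analogue of the design criterion of Atkinson and Fedorov (1975), and (2.1) below is the extension formula of McShane (1934).
- Our random grouping with random signs borrows from the sketch of Charikar, Chen and Farach-Colton (2004).

Section 2 defines the estimators and Section 3 gives the assumptions. Section 4 states the results, Section 5 works out two designs, and Section 6 concludes. Proofs are in the Appendix.

We write $\langle A,B\rangle=\operatorname{tr}(A'B)$, and use $\|A\|_F$ and $\|A\|$ for the Frobenius and operator norms. The eigenvalues of a symmetric matrix are $\nu_1\ge\nu_2\ge\cdots$. Projections are orthogonal. The notation $a\asymp b$ means that $a/b$ is bounded away from zero and infinity.

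## 2. Estimation using design-dependent weights

### 2.1. The exactly optimal estimator

Let $\Omega$ be positive definite. The maximum in (1.3) is attained, because the objective is upper semicontinuous on a compact set. Let $W^*$ be a maximizer. If $\kappa>0$, define

$$\widehat\theta^*=\inf_{b\in\mathbb R^d}\big\{c'b+\kappa^{-1/2}\mathcal L_{W^*}(b)\big\}. \tag{2.1}$$

We do not have an efficient algorithm for $W^*$ in general. The next estimator is easy to compute.

### 2.2. The main algorithm

When $\Omega=\Phi\otimes\Sigma$, we replace each matrix $A$ in (1.1) by $\Sigma^{-1/2}A\Phi^{-1/2}$ and keep the same symbols. This *standardization* preserves ranks and turns $\Omega$ into the identity.

Let $d=1$, $r\ge1$ and $m>2r$. For a symmetric $K\times K$ matrix $S$ with $K>2r$, define the trimmed trace

$$\tau(S)=\sum_{j=r+1}^{K-r}\nu_j(S).$$

**Algorithm.**

1. Compute the singular value decomposition $X=\sum_{j\le m}\sigma_jp_jq_j'$ and the number $h$ in (1.4).
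2. Set $w_j=\sigma_j/\max(\sigma_j,h)^2$. Let $K$ be the first index with $\sum_{j\le K}w_j\ge2/h$, or $K=m$ if there is none.
3. For an $N\times T$ matrix $A$, let $\widetilde A$ be the symmetric $K\times K$ matrix
$$\widetilde A_{ij}=\tfrac12\sqrt{w_iw_j}\,\big(p_i'Aq_j+p_j'Aq_i\big).$$
4. Let $\widehat\beta$ solve $\tau(\widetilde Y-b\widetilde X)=0$.

For $j\le 2r$ we have $\sigma_j\ge h$, so $\sum_{j\le2r}w_j=1/h$ and $K>2r$. The matrix $\widetilde X=\operatorname{diag}(w_j\sigma_j)$ is positive definite. The function in step 4 therefore decreases continuously and strictly from $+\infty$ to $-\infty$, and bisection finds its unique root.

If $\sigma_K\ge h$, then $\widetilde X=I_K$. In that case $\widehat\beta$ is the average of the eigenvalues of $\widetilde Y$ after the $r$ largest and the $r$ smallest are dropped.

## 3. Assumptions

**Assumption 3.1.** The regressors are nonrandom, $\beta\in\mathbb R^d$ is unrestricted, and $\operatorname{rank}\Gamma\le r$ almost surely for a known $r$.

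**Assumption 3.2.** $EU=0$ and $\operatorname{Var}(\operatorname{vec}U)\preceq\Omega$ for a known positive definite $\Omega$.

Let $\mathcal M$ consist of all values of $\beta$ and joint laws of $(\Gamma,U)$ that satisfy these assumptions. Let $\mathcal M_0$ be the submodel with nonrandom $\Gamma$, which is the usual fixed effects model. Define

$$R=\inf_{\widehat\theta}\sup_{\mathcal M}E(\widehat\theta-\theta)^2,\qquad R_0=\inf_{\widehat\theta}\sup_{\mathcal M_0}E(\widehat\theta-\theta)^2\le R,$$

where the infima are over all measurable estimators. When $d=1$ we take $c=1$.

All results except Theorem 4.1 also use the following condition, and are stated for the standardized data.

**Assumption 3.3.** $r\ge1$ and $\Omega=\Phi\otimes\Sigma$, where $\Phi$ is $T\times T$ and $\Sigma$ is $N\times N$.

After standardization, Assumption 3.2 says that $EU=0$ and $E\langle A,U\rangle^2\le\|A\|_F^2$ for every nonrandom $A$.

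**Remark 3.1.** Only the bound must be separable; the covariance itself need not be. If the covariance has bounded eigenvalues, one can take $\Omega$ to be a multiple of the identity, and $\widehat\beta$ does not depend on the multiple. Random regressors are covered by conditioning. The error law may then depend on the regressors, subject to Assumption 3.2.

**Remark 3.2.** Knowing the covariance exactly changes neither risk. Given $U$, add $\epsilon^{-1/2}BZ$, where $B$ is Bernoulli$(\epsilon)$ and $Z$ is centered normal with covariance $\Omega-\operatorname{Var}(\operatorname{vec}U)$, both independent of everything else. The new error has covariance $\Omega$, and every estimator retains at least $1-\epsilon$ times its risk.

**Remark 3.3.** The errors may contain pervasive components. For example, $u_{it}=\sum_la_l\xi_{il}\zeta_{lt}$ has covariance $(\sum_la_l^2)I$ if all the $\xi$'s and $\zeta$'s are independent with mean zero and variance one. Terms of this kind arise in two-way exchangeable arrays (Menzel, 2021). Thus $r$ needs to count only those factors that cannot be treated as part of the error.

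## 4. Minimax risk and limiting distribution

### 4.1. The exact risk

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, $R=1/\kappa$, with $1/0=\infty$. If $\kappa>0$, then $\widehat\theta^*$ attains this risk, and any measurable minimizer $\widehat b$ of $\mathcal L_{W^*}$ satisfies $\sup_{\mathcal M}E(c'\widehat b-\theta)^2\le4/\kappa$.*

**Remark 4.1.** Let $r=0$, with linearly independent regressors, and let $a'\operatorname{vec}Y$ be the GLS estimator of $\theta$. The inequality $\|V\|_W^2\le\operatorname{tr}(W\Omega)\|V\|_{\Omega^{-1}}^2$ gives $\kappa\le1/(a'\Omega a)$. The weight $aa'/(a'\Omega a)$ attains this value, and (2.1) is then the GLS estimator. So Theorem 4.1 contains the minimax form of Aitken's theorem.

**Corollary 4.1.** *Under Assumptions 3.1–3.3, let $d=1$ and $\sigma_1=\dots=\sigma_m$ with $m>2r$. Then*

$$\sqrt R=\frac1{\|X\|_F}\left(1+\sqrt{\frac{r(m-1)(m+2)}{m-2r}}\right).$$

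Here $1/\|X\|_F$ is the GLS standard error without factors. The term in parentheses is the exact cost of the interactive effects in $\mathcal M$.

### 4.2. The risk for an arbitrary design

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold with $d=1$. If $m\le2r$, then $R_0=\infty$. If $m>2r$, the following statements hold.*

*(i) The estimator of Section 2.2 satisfies*

$$\frac1{2500\,\mathcal I}\ \le\ R_0\ \le\ R\ \le\ \sup_{\mathcal M}E(\widehat\beta-\beta)^2\ \le\ \frac{40}{\mathcal I}.$$

*(ii) The interval $\widehat\beta\pm\sqrt{40/(\alpha\mathcal I)}$ has coverage at least $1-\alpha$ throughout $\mathcal M$.*

*(iii) Any interval with coverage at least $0.9$ throughout $\mathcal M_0$ has expected length at least $1/(50\sqrt{\mathcal I})$ at some point of $\mathcal M_0$ with i.i.d. $\mathcal N(0,1/2)$ errors.*

The constants have not been optimized. Part (iii) shows that an interval valid under Assumption 3.2 cannot become uniformly shorter in order when the errors happen to be independent and normal.

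It follows from (1.4) that

$$\frac{\sigma_{2r}}{2r}\le h\le\sigma_{2r},\qquad \min(\sigma_{2r+1},h)^2\le\mathcal I\le h\,\sigma_{2r+1}. \tag{4.1}$$

Hence, if $r$ is fixed and $\sigma_{2r}\asymp\sigma_{2r+1}$, the minimax error is of order $1/\sigma_{2r+1}$. This conclusion extends to several regressors. Let $\sigma_j(v)$ be the singular values of the standardized $X(v)$.

**Theorem 4.3.** *Under Assumptions 3.1–3.3,*

$$\frac1{2500}\sup_{c'v=1}\frac1{\sigma_{2r}(v)\sigma_{2r+1}(v)}\ \le\ R_0\ \le\ R\ \le\ (2r+1)^2\binom{d+2r}{d-1}\sup_{c'v=1}\frac1{\sigma_{2r+1}(v)^2}.$$

### 4.3. The limits of inverse covariance weighting

The next result shows that slow rates can occur without weak factors, heavy tails or an unknown covariance.

**Proposition 4.1.** *Under Assumptions 3.1–3.3, let $d=1$, $X\neq0$ and $\delta=\sqrt{r/2}/\sigma_1$. There are two elements of $\mathcal M$, with slopes $\delta$ and $-\delta$, that give $Y$ the same law. In both:*

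*(a) $U$ is independent of $\Gamma$ and has identity covariance;*

*(b) $(E|\langle A,U\rangle|^q)^{1/q}\le(q-1)\|A\|_F$ for all $A$ and all $q\ge2$;*

*(c) $\Gamma=\Lambda F'/\sqrt{2r}$, where each of $\Lambda$ and $F$ has $r$ columns and i.i.d. standard normal entries.*

Even when $\sqrt{NT}$ is attainable, cross-sectional weighting can miss it.

**Proposition 4.2.** *Under Assumptions 3.1–3.3, let $d=1$, $m>2r$ and $\Phi=I_T$. Let $W_N$ be a nonrandom positive definite $N\times N$ matrix. There is an element of $\mathcal M_0$ under which, almost surely, every minimizer $\widehat b$ of (1.2) with weight $I_T\otimes W_N$ satisfies*

$$|\widehat b-\beta|\ge\frac{\sqrt{T-1}}{2m\|X\|_F}. \tag{4.2}$$

*For the weight $\Omega^{-1}$, there is an element of $\mathcal M_0$ under which, almost surely,*

$$|\widehat b-\beta|\ge\sqrt{\frac{(N-1)(T-1)}{r}}\ \frac{\sigma_1^2}{2\|X\|_F^3}. \tag{4.3}$$

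**Remark 4.2.** By Remark 3.2, the covariance can be made exactly $\Omega$ if "almost surely" is weakened to "with probability at least $1-\epsilon$". These propositions do not contradict Theorem 4.1 of Bai and Liao (2017), which has further hypotheses. They show that some restriction beyond the covariance is indispensable for its conclusion.

### 4.4. Limiting distribution

**Proposition 4.3.** *In the setting of Theorem 4.2 with $m>2r$, let $\Gamma$ be nonrandom. Suppose that $\widetilde\Gamma$ has $r$ eigenvalues at least $\gamma>0$ and $r$ eigenvalues at most $-\gamma$. Then there is a nonrandom matrix $A$ with*

$$E\big|\widehat\beta-\beta-\langle A,U\rangle\big|\le\frac{52+160\,rh^2/\mathcal I}{\gamma\,\mathcal I}.$$

*Suppose further that, along a sequence of panels, $r$ is fixed, $\sigma_1\asymp\sigma_{2r+1}$, $\gamma\sqrt{\mathcal I}\to\infty$ and $\langle A,U\rangle/\|A\|_F\to^d\mathcal N(0,1)$. Then $(\widehat\beta-\beta)/\|A\|_F\to^d\mathcal N(0,1)$.*

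Under these conditions the limit is centered, with both serial and cross-sectional correlation allowed and with no restriction on $N/T$.

## 5. Examples

Write $n_-=\min(N,T)$ and $n_+=\max(N,T)$. Unless stated otherwise, $\Omega=I$.

### 5.1. Regressors with a factor structure

Let $X=X_0+\eta$, where $X_0$ has rank $q$ and nonzero singular values of order $\sqrt{NT}$. Suppose that $\|\eta\|\le C\sqrt{n_+}$ and $\|\eta\|_F^2\ge NT/C$. For i.i.d. centered entries with positive variance and finite fourth moment, this holds with probability close to one when $C$ is large (Latała, 2005).

Let $q$ and $r$ be fixed and $n_-\to\infty$. A fixed fraction of the singular values of $\eta$ are of order $\sqrt{n_+}$. By Weyl's inequalities, $\sigma_j\asymp\sqrt{NT}$ for $j\le q$, and $\sigma_j\asymp\sqrt{n_+}$ for $q<j\le\epsilon n_-$ with some $\epsilon>0$. Formula (1.4) gives three regimes.

| Factors in the regressor | Order of $\mathcal I$ | Minimax error when $N=T$ |
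|---|---|---|
| $q<2r$ | $n_+$ | $N^{-1/2}$ |
| $q=2r$ | $n_+\sqrt{n_-}$ | $N^{-3/4}$ |
| $q>2r$ | $NT$ | $N^{-1}$ |

### 5.2. Staggered reforms

The application in Bai and Liao (2017) concerns laws that states adopted at different dates. As a stylized version, divide the units into $J$ equal cohorts and time into $J$ equal blocks. Treat cohort $j$ from block $j$ onward, and let $X$ be the treatment indicator. Then

$$\sigma_j=\frac{\sqrt{NT}}{2J\sin\{(2j-1)\pi/(4J+2)\}}\asymp\frac{\sqrt{NT}}{j},\qquad j\le J.$$

For $J>2r$ we get $h\asymp\sqrt{NT}/r^2$. The choices $k=2r$ and $k=J$ in (1.4) bound $\mathcal I$ above by a multiple of $h^2\min(r,J-2r)$. Considering $k<\min(J,4r)$ and $k\ge\min(J,4r)$ separately gives the matching lower bound. Thus, with universal constants,

$$R_0\asymp R\asymp\frac{r^4}{NT\,\min(r,J-2r)}.$$

The risk is infinite if $J\le2r$. With ten unrestricted factors, a finite worst-case risk requires at least 21 adoption dates.

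For fixed $r$ and $J>2r$, our estimator has error of order $(NT)^{-1/2}$. Existing methods compare as follows.

- By (4.3), the worst-case error under the weight $\Omega^{-1}$ does not tend to zero.
- By (4.2), for fixed $J$ no nonrandom positive definite cross-sectional weight improves on the order $N^{-1/2}$.
- The interval of Armstrong et al. (2023) has half-length at least $\widehat C\|A\|$, where $\langle A,X\rangle=1$, and hence at least $\widehat C/\sum_j\sigma_j$. Even with i.i.d. errors their $\widehat C$ is of order $\sqrt{n_+}$. The length is then at least of order $1/(\sqrt{n_-}\log J)$.

Finally, suppose that the errors have the covariance of independent random walks with unit innovation variance. Standardization amounts to differencing, after which $X$ has $J$ equal singular values. For $J>2r$, Corollary 4.1 gives

$$\sqrt R=N^{-1/2}\Big(1+\sqrt{r(J-1)(J+2)/(J-2r)}\Big).$$

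## 6. Conclusion

Aitken's theorem has an exact minimax counterpart under interactive effects, in which the optimal weight depends on the design. For one regressor and a separable covariance bound, the singular values of the regressor determine the risk up to universal constants, and a trimmed eigenvalue equation attains it.

Three questions remain open: the exact constant in $\mathcal M_0$, a sharp formula for all designs with several regressors, and the risk when the errors are martingale differences with only two moments.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

*Upper bound.* Let $\kappa>0$ and $W=W^*$. For $G$ and $G_0$ of rank at most $r$, rescaling in (1.3) gives

$$\sqrt\kappa\,|c'(b-\beta)|\le\|X(b-\beta)+G-G_0\|_W.$$

Apply the triangle inequality and take infima over $G$ and $G_0$:

$$\sqrt\kappa\,|c'b-\theta|\le\mathcal L_W(b)+\mathcal L_W(\beta)\quad\text{for all }b. \tag{A.1}$$

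By (A.1), $\widehat\theta^*\ge\theta-\mathcal L_W(\beta)/\sqrt\kappa$. Taking $b=\beta$ in (2.1) gives $\widehat\theta^*\le\theta+\mathcal L_W(\beta)/\sqrt\kappa$. Also $\mathcal L_W(\beta)\le\|U\|_W$ and $E\|U\|_W^2\le\operatorname{tr}(W\Omega)=1$. So the risk of $\widehat\theta^*$ is at most $1/\kappa$. It is measurable, being an infimum of continuous functions of $Y$. For a minimizer $\widehat b$, (A.1) gives $\sqrt\kappa|c'\widehat b-\theta|\le2\|U\|_W$.

*Lower bound.* Let $\mathcal S$ be the convex hull of the matrices $\operatorname{vec}(V)\operatorname{vec}(V)'$, where $V=X(v)-L$, $c'v=1$ and $\operatorname{rank}L\le2r$. For a bilinear function on two convex sets, one of them compact, the supremum and infimum can be exchanged (Sion, 1958). Hence

$$\kappa=\max_W\inf_{S\in\mathcal S}\operatorname{tr}(WS)=\inf_{S\in\mathcal S}\nu_1(\Omega^{-1/2}S\,\Omega^{-1/2}). \tag{A.2}$$

Fix $\kappa'>\kappa$ and set $\delta=1/\sqrt{\kappa'}$. By (A.2), there is a finitely supported random pair $(v,L)$ with $E\operatorname{vec}(V)\operatorname{vec}(V)'\preceq\kappa'\Omega$. Write $L=L_++L_-$, with both terms of rank at most $r$. Let $s$ be an independent fair sign, and set

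$$U=s\delta V,\qquad\Gamma=2s\delta L_s.$$

Assumptions 3.1 and 3.2 hold, and for either sign

$$Y=X(z)+\delta(L_+-L_-),\qquad z=\beta+s\delta v.$$

Draw $\beta$ independently and uniformly from $[-M,M]^d$, and reveal $(z,v,L_+,L_-)$ to the estimator. If both points $z\pm\delta v$ lie in the cube, $s$ remains fair given this information. Then $\theta=c'z-s\delta$ has posterior variance $\delta^2$. The probability of this event tends to one as $M\to\infty$. So $R\ge1/\kappa'$, and we let $\kappa'\downarrow\kappa$. $\square$

### A.2. Proof of Corollary 4.1

Use singular coordinates and rescale so that the leading $m\times m$ block of $X$ is $I_m$. Deleting the other entries of $L$ increases neither its rank nor the eigenvalue in (A.2). We may therefore work in this block. Let $k=2r$, let $n_0=(m-1)(m+2)/2$ be the dimension of the traceless symmetric matrices, and put $\rho^2=n_0k/(m-k)$.

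Let $\ell=\operatorname{tr}L$ and $L_s=(L+L')/2$, and let $\Pi$ project onto the column space of $L$. Then $|\ell|=|\langle\Pi,L_s\rangle|\le\sqrt k\|L_s\|_F$. So the traceless part $L^\circ$ of $L_s$ satisfies

$$\|L^\circ\|_F^2\ge\ell^2(m-k)/(km).$$

Suppose that the second moment matrix of $I_m-L$ is at most $\kappa'I$. Then $E(m-\ell)^2\le\kappa'm$ and $E\|L^\circ\|_F^2\le\kappa'n_0$. The latter gives $E\ell^2\le\kappa'm\rho^2$. By Minkowski's inequality, $m\le\sqrt{\kappa'm}(1+\rho)$. Hence $\kappa\ge m/(1+\rho)^2$.

For equality, take $L=(\ell/k)\Pi$, with $\ell=m\rho/(1+\rho)$ and $\Pi$ a uniformly random projection of rank $k$. The orthogonal group acts irreducibly on the traceless symmetric matrices. So $L^\circ$ has mean zero and a scalar covariance on that space. The nonzero eigenvalues of the second moment matrix of $I_m-L$ are therefore $(m-\ell)^2/m$ and $\ell^2/(m\rho^2)$. Both equal $m/(1+\rho)^2$. Now apply Theorem 4.1. $\square$

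### A.3. Proof of Theorem 4.2: upper bound

Put $x_j=w_j\sigma_j=\min(\sigma_j,h)^2/h^2$ and $x=\sum_{j=2r+1}^Kx_j$. The $x_j$ are nonincreasing and equal one for $j\le2r$.

**Lemma A.1.** *(i) $h^2x\ge\mathcal I/2$. (ii) $E\|\widetilde U\|_F^2\le6/h^2$. (iii) $E\big(\sum_{j=2r+1}^K\widetilde U_{jj}\big)^2\le x/h^2$.*

**Proof.** (i) If the threshold in step 2 is reached, then $\sum_{j=2r+1}^Kw_j\ge1/h$, so $h^2x\ge h\sigma_{K+1}$. Otherwise $\sigma_{K+1}=0$. In both cases, $k=K$ in (1.4) gives $\mathcal I\le2h^2x$.

(ii) Each $w_j\le1/h$. Hence $\sum_{j\le K}w_j\le3/h$ and $\sum_{j\le K}w_j^2\le3/h^2$. Assumption 3.2 gives $E\widetilde U_{jj}^2\le w_j^2$, and $E\widetilde U_{ij}^2\le w_iw_j/2$ for $i\ne j$. The total is at most $\{(\sum w_j)^2+\sum w_j^2\}/2\le6/h^2$.

(iii) The left side is at most $\sum_{j=2r+1}^Kw_j^2$, and $w_j^2\le x_j/h^2$. $\square$

**Lemma A.2.** *For every $U$ and every $\Gamma$ of rank at most $r$,*

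$$|\widehat\beta-\beta|\le\frac1x\Big|\sum_{j=2r+1}^K\widetilde U_{jj}\Big|+\sqrt{\frac2x}\,\|\widetilde U\|_F.$$

**Proof.** We have $\widetilde\Gamma=(G+G')/2$ with $\operatorname{rank}G\le r$. Its quadratic form vanishes on the kernel of $G$, which has codimension at most $r$. So $\nu_{r+1}(\widetilde\Gamma)\le0$.

Let $e=\widehat\beta-\beta$ and $B=\widetilde U-e\widetilde X$. Since $\tau(-S)=-\tau(S)$, we may assume $e\ge0$. Weyl's inequality gives $\nu_{j+r}(\widetilde\Gamma+B)\le\nu_j(B)$. Therefore

$$0=\tau(\widetilde\Gamma+B)\le\sum_{j=1}^{K-2r}\nu_j(B)=\langle\Pi,\widetilde U\rangle-e\langle\Pi,\widetilde X\rangle \tag{A.3}$$

for some projection $\Pi$ of rank $K-2r$.

Let $\Pi_0$ project onto the coordinates $2r+1,\dots,K$, and put $y=\sum_{j\le2r}\Pi_{jj}$. Then $\|\Pi-\Pi_0\|_F^2=2y$, so

$$\langle\Pi,\widetilde U\rangle\le|\langle\Pi_0,\widetilde U\rangle|+\sqrt{2y}\,\|\widetilde U\|_F.$$

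The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $K-2r$. Since the $x_j$ are nonincreasing, $\langle\Pi,\widetilde X\rangle\ge x$. Since $x_j=1$ for $j\le2r$, also $\langle\Pi,\widetilde X\rangle\ge y$. Hence $\langle\Pi,\widetilde X\rangle\ge\max(x,\sqrt{xy})$. Substituting in (A.3) proves the lemma. $\square$

The two lemmas and Minkowski's inequality give

$$E(\widehat\beta-\beta)^2\le\frac{(1+\sqrt{12})^2}{h^2x}\le\frac{20}{h^2x}\le\frac{40}{\mathcal I}. \tag{A.4}$$

Part (ii) follows from Markov's inequality.

### A.4. Proof of Theorem 4.2: lower bound

If $m\le2r$, every multiple of $X$ is a difference of two matrices of rank at most $r$. Slopes arbitrarily far apart then give the same law of $Y$, so $R_0=\infty$.

Assume $m>2r$, and let $X^\flat=\sum_{j>r}\sigma_jp_jq_j'$.

**Lemma A.3.** *There is a random matrix $L$ of rank at most $r$ with*

$$\|X^\flat-EL\|_F^2\le100\,\mathcal I,\qquad\operatorname{Var}(\operatorname{vec}L)\preceq200\,\mathcal I\cdot I_{NT}.$$

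**Proof.** We construct a random symmetric matrix $M$, indexed by $r+1,\dots,m$, with rank at most $r$ and a nonrandom diagonal, such that

$$\sum_{j=r+1}^m(\sigma_j-M_{jj})^2\le100\,\mathcal I,\qquad\max_{i\ne j}EM_{ij}^2\le100\,\mathcal I. \tag{A.5}$$

This suffices. Take independent fair signs $\epsilon_j$ and set $L=\sum_{i,j}\epsilon_i\epsilon_jM_{ij}p_iq_j'$. Then $EL=\sum_jM_{jj}p_jq_j'$, and

$$\operatorname{Var}\langle A,L\rangle=\sum_{i<j}(p_i'Aq_j+p_j'Aq_i)^2EM_{ij}^2\le200\,\mathcal I\,\|A\|_F^2.$$

Call $\mu_j=h/\sigma_j$ the mass of index $j$. The masses are nondecreasing in $j$, and the first $2r$ sum to one. So $H=\{r+1,\dots,2r\}$ has mass at least $1/2$. We use two kinds of block.

*Block A.* Let $H'\subset H$ have mass $\mu>0$, and let $k\ge2r$. Assign each index $j\in\{k+1,\dots,m\}$ independently to an index $i\in H'$, with probability $\mu_i/\mu$. Each $i\in H'$ forms a group with the indices assigned to it. Set $M_{jl}=\sqrt{\sigma_j\sigma_l}$ within a group and zero across groups.

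This block has rank $|H'|$ and diagonal entries $\sigma_j$. For $i\in H'$ and distinct $j,l>k$,

$$EM_{ij}^2=\frac{h\sigma_j}{\mu},\qquad EM_{jl}^2=\frac{h\sigma_j}{\mu}\sum_{i\in H'}\frac{\mu_i}{\mu}\frac{\sigma_l}{\sigma_i}.$$

Both are at most $h\sigma_{k+1}/\mu$.

*Block B.* Let $H'\subset H$ have mass at least $1/5$, and let $s\ge1$ satisfy $\sigma_{2r+s}\ge10sh$. List $H'\cup\{2r+1,\dots,2r+s\}$ in decreasing order of index. Cut the list into rows of length $s$, the last possibly shorter. Independently for each row, assign its members to distinct groups among $s$ groups, uniformly at random. Two given indices share a group with probability at most $1/s$.

Every group receives one member from each full row. That member has at least the mass of any member of the next row. The rows after the first make up $H'$, so every group has mass at least $1/(5s)$.

Put $t_0=10sh$, which is at most $\sigma_j$ for every index in the list. In each group,

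$$\sum_j\frac{t_0}{\sigma_j+t_0}\ge\frac{t_0}{2h}\sum_j\mu_j\ge1.$$

So there is $t\in(0,t_0]$, depending on the group, with $\sum_jt/(\sigma_j+t)=1$. On that group set

$$M=\operatorname{diag}(\sigma_j+t)-t\mathbf 1\mathbf 1',$$

and set $M$ to zero across groups. The group matrix has diagonal entries $\sigma_j$ and annihilates the vector with entries $1/(\sigma_j+t)$. Each of the $s$ groups thus loses one dimension, and the block has rank at most $|H'|$. Off the diagonal, $EM_{ij}^2\le t_0^2/s=100sh^2$.

*Case 1: $\sigma_{2r+1}<10h$.* Let $k$ attain the minimum in (1.4). Use Block A with $H'=H$, and set all other entries to zero. The first quantity in (A.5) is

$$\sum_{j=2r+1}^k\sigma_j^2\le100\sum_{j=2r+1}^k\min(\sigma_j,h)^2\le100\,\mathcal I.$$

The second is at most $2h\sigma_{k+1}\le2\mathcal I$.

*Case 2: $\sigma_{2r+1}\ge10h$.* Let $s$ be the largest integer with $\sigma_{2r+s}\ge10sh$. Then $\mathcal I\ge sh^2$. Indeed, the sum in (1.4) is at least $sh^2$ if $k\ge2r+s$, and otherwise $h\sigma_{k+1}\ge10sh^2$.

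Every index in $H$ has mass at most $1/10$. Collect indices into $H_1$ until its mass first reaches $1/5$. Its mass is then below $3/10$, so $H_2=H\setminus H_1$ has mass above $1/5$.

Let $M$ be the direct sum of Block B for $(H_1,s)$ and Block A for $H_2$ with $k=2r+s$. Its rank is at most $r$, and $M_{jj}=\sigma_j$ for all $j$. By the choice of $s$, $\sigma_{2r+s+1}<10(s+1)h\le20sh$. So in both blocks the off-diagonal second moments are at most $100sh^2\le100\,\mathcal I$. $\square$

Let $\delta^2=1/(400\,\mathcal I)$, and let $Z$ have i.i.d. $\mathcal N(0,1/2)$ entries, independent of $L$. Consider

$$\begin{aligned}
P_0:&\quad\beta=0,&&\Gamma=\delta L,&&U=Z;\\
P_1:&\quad\beta=\delta,&&\Gamma=-\delta(X-X^\flat),&&U=\delta(L-EL)+Z.
\end{aligned}$$

The law $P_0$ is a mixture, over $L$, of elements of $\mathcal M_0$. The law $P_1$ belongs to $\mathcal M_0$ by Lemma A.3.

Under $P_0$, $Y=\delta L+Z$. Under $P_1$, $Y$ is the same matrix shifted by $\delta(X^\flat-EL)$, whose squared norm is at most $1/4$. So the Kullback–Leibler divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $0.354$.

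Since $b^2+(b-\delta)^2\ge\delta^2/2$ for every $b$, the average risk of any estimator under the two laws is at least

$$\frac{\delta^2}4(1-0.354)\ge\frac1{2500\,\mathcal I}.$$

This completes (i).

For (iii), under $P_0$ the interval contains both $0$ and $\delta$ with probability at least $1-0.2-0.354>0.4$. Its expected length is therefore at least $0.4\delta=1/(50\sqrt{\mathcal I})$. The same bound holds conditionally on some value of $L$. $\square$

### A.5. Proof of Theorem 4.3

For the lower bound, restrict $\beta$ to the multiples of a fixed $v$ with $c'v=1$. Then apply Theorem 4.2 and (4.1).

For the upper bound, let $k=2r$. We may assume $\inf_{c'v=1}\sigma_{k+1}(v)>0$. Let $A$ and $B$ range over the $N\times(k+1)$ and $T\times(k+1)$ matrices with orthonormal columns. The functions $v\mapsto\det(A'X(v)B)$ form a compact set of homogeneous polynomials of degree $k+1$. These lie in a space of dimension $D=\binom{d+k}{d-1}$.

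We use the following form of the theorem of Kiefer and Wolfowitz (1960). A compact subset of a $D$-dimensional space carries a finitely supported probability $\pi$ such that, for every linear functional $\ell$, the maximum of $\ell^2$ on the set is at most $D\,E_\pi\ell^2$. Applied to evaluation at $v$, it gives one law $\pi$ of $(A,B)$ with

$$\prod_{j\le k+1}\sigma_j(v)^2\le D\,E_\pi\det(A'X(v)B)^2\quad\text{for all }v.$$

The $j$th singular value of $A'X(v)B$ is at most $\sigma_j(v)$. So its smallest singular value has second moment at least $\sigma_{k+1}(v)^2/D$. That singular value is at most $\|A'(X(v)-L)B\|_F$ whenever $\operatorname{rank}L\le k$.

Define $W$ by $\|V\|_W^2=E_\pi\|A'VB\|_F^2/(k+1)^2$. It has trace one, so

$$\kappa\ge\inf_{c'v=1}\frac{\sigma_{k+1}(v)^2}{D(k+1)^2}.$$

Theorem 4.1 completes the proof. $\square$

### A.6. Proof of Proposition 4.1

Let $(\xi_j,\zeta_j)$, $j\le2r$, be independent centered normal pairs with

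$$\operatorname{Var}\xi_j=I_N,\qquad\operatorname{Var}\zeta_j=I_T,\qquad E\xi_j\zeta_j'=X/\sigma_1.$$

They exist because $\|X/\sigma_1\|=1$. The formula for normal fourth moments gives

$$\operatorname{Var}(\xi_j'A\zeta_j)=\|A\|_F^2+\operatorname{tr}\{(A'X)^2\}/\sigma_1^2\le2\|A\|_F^2.$$

Set $G_+=(2r)^{-1/2}\sum_{j\le r}\xi_j\zeta_j'$ and $G_-=(2r)^{-1/2}\sum_{j>r}\xi_j\zeta_j'$. They are independent, with mean $\delta X$ and a common covariance $S\preceq I$. Let $Z$ be an independent centered normal matrix with covariance $I-S$. Then $Y=G_+-G_-+Z$ has the two representations

$$Y=\delta X+(-G_-)+(G_+-\delta X+Z),\qquad Y=-\delta X+G_++(\delta X-G_-+Z).$$

Both satisfy (a) and (c). Each $\langle A,U\rangle$ is a polynomial of degree at most two in normal variables. So (b) follows from the hypercontractive inequality $\|\cdot\|_{L^q}\le(q-1)\|\cdot\|_{L^2}$ for such polynomials (Janson, 1997, Theorem 5.10). $\square$

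### A.7. Proof of Proposition 4.2

Take $\beta=0$. Standardization maps cross-sectional weights to cross-sectional weights, and $\Omega^{-1}$ to the identity.

*Proof of (4.3).* Let $(\xi_j)_{j\le r}$ and $(\zeta_j)_{j\le r}$ be independent, uniformly random orthonormal systems orthogonal to $p_1$ and $q_1$, respectively. Put $a^2=(N-1)(T-1)/r$, and set

$$\Gamma=ap_1q_1',\qquad U=a\sum_{j\le r}\xi_j\zeta_j'.$$

By sign symmetry, $EU=0$ and $E\langle A,U\rangle^2=a^2\sum_jE(\xi_j'A\zeta_j)^2\le\|A\|_F^2$.

The matrix $Y$ has $r+1$ singular values equal to $a$. Hence $\mathcal L_I(b)\ge a-|b|\|X\|_F$. Taking $G=U$ in (1.2) gives

$$\min_b\mathcal L_I(b)\le\min_b\|ap_1q_1'-bX\|_F=a\sqrt{1-\frac{\sigma_1^2}{\|X\|_F^2}}\le a-\frac{a\sigma_1^2}{2\|X\|_F^2}.$$

The two bounds give (4.3).

*Proof of (4.2).* Scale $W_N$ so that $\nu_r(W_N)=1$. Let $\omega_1,\dots,\omega_r$ be its leading eigenvectors, and let $\Pi$ project onto their orthogonal complement. The matrix $B=\Pi W_N^{1/2}X$ is nonzero and has rank at most $m$. Let $p$ and $q$ be its leading singular vectors.

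Let $(\zeta_j)_{j\le r}$ be a uniformly random orthonormal system orthogonal to $q$. With $a=\sqrt{T-1}$, set

$$\Gamma=aW_N^{-1/2}pq',\qquad U=a\sum_{j\le r}\omega_j\zeta_j'.$$

Again $EU=0$ and $E\langle A,U\rangle^2\le\sum_j\|A'\omega_j\|^2\le\|A\|_F^2$.

Let $\overline W$ be $W_N$ with its first $r$ eigenvalues replaced by one. Then $\overline W\preceq W_N$ and $\|\overline W\|=1$, and $\overline W^{1/2}Y$ has $r+1$ singular values equal to $a$. So the criterion at $b$ is at least $a-|b|\|X\|_F$.

Since $I-\Pi$ has rank $r$, the criterion is also at most $\|apq'-bB\|_F$. The minimum of this over $b$ is at most $a\sqrt{1-1/m}\le a-a/(2m)$. The two bounds give (4.2). $\square$

### A.8. Proof of Proposition 4.3

As in Lemma A.2, $\widetilde\Gamma$ has at most $r$ eigenvalues of each sign. Let $\Pi_+$, $\Pi_-$ and $\Pi_*$ project onto its positive, negative and null eigenspaces. Let $\phi(S)$ be the sum of the $r$ largest eigenvalues of $S$. This is the maximum of $\langle\Pi,S\rangle$ over projections of rank $r$, and

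$$\tau(S)=\operatorname{tr}S-\phi(S)+\phi(-S).$$

Every projection $\Pi$ of rank $r$ satisfies $\langle\Pi,\widetilde\Gamma\rangle\le\phi(\widetilde\Gamma)-\gamma\|\Pi-\Pi_+\|_F^2/2$. By the Cauchy–Schwarz inequality, for symmetric $B$,

$$0\le\phi(\widetilde\Gamma+B)-\phi(\widetilde\Gamma)-\langle\Pi_+,B\rangle\le\|B\|_F^2/(2\gamma).$$

The same holds for $(-\widetilde\Gamma,-B,\Pi_-)$. Since $\tau(\widetilde\Gamma)=0$,

$$|\tau(\widetilde\Gamma+B)-\langle\Pi_*,B\rangle|\le\|B\|_F^2/(2\gamma).$$

Take $B=\widetilde U-(\widehat\beta-\beta)\widetilde X$, so that $\tau(\widetilde\Gamma+B)=0$. Define $A$ by

$$\langle A,V\rangle=\langle\Pi_*,\widetilde V\rangle/\langle\Pi_*,\widetilde X\rangle\quad\text{for all }V.$$

We have $\langle\Pi_*,\widetilde X\rangle\ge x$ and $\|\widetilde X\|_F^2\le2r+x$. By Lemma A.1 and (A.4),

$$E|\widehat\beta-\beta-\langle A,U\rangle|\le\frac{E\|B\|_F^2}{2\gamma x}\le\frac{26+40r/x}{\gamma h^2x}\le\frac{52+160\,rh^2/\mathcal I}{\gamma\,\mathcal I}.$$

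Under the further conditions, (4.1) gives $\mathcal I\asymp h^2\asymp\sigma_1^2$. So the remainder is $o_P(\mathcal I^{-1/2})$.

Finally, $\langle A,\sum_{j\le K}\sigma_jp_jq_j'\rangle=1$, and

$$\sum_{j\le K}\sigma_j^2\le\sigma_1^3\sum_{j\le K}w_j\le3\sigma_1^3/h=O(\mathcal I).$$

Hence $1/\|A\|_F=O(\sqrt{\mathcal I})$, and Slutsky's lemma gives the limit. $\square$
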